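# LOCAL COEFFICIENT OPTIMIZATION IS GLOBALLY TRACTABLE UP TO A CRITICAL VALIDATION LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning, client weights can be chosen by minimizing a validation loss over the models that weighted training produces. This bi-level problem is non-convex even for quadratic losses, and gradient methods are only guaranteed to reach a stationary point.

We determine when the globally best weights can be approximated. Let the client losses be smooth and $\mu$-strongly convex with $L_2$-Lipschitz Hessians, and let the validation loss be $\mu_0$-strongly convex and $L_0$-smooth. Write $F^*$ for the optimal excess validation loss and $F_c=\mu^2\mu_0^2/(2L_0L_2^2)$. For fixed condition numbers, we give a polynomial-time approximation scheme when $F^*\le F_c$, however heterogeneous the clients are. This covers all quadratic instances, where the exponent of our running time has optimal order under Gap-ETH. A scheme for any larger multiple of $F_c$ would imply P = NP and would need exponentially many client queries. Above the threshold, our algorithm attains $F^*+(F^*-F_c)^2/(4F_c)$ up to a factor $1+\epsilon$. No smaller bound is attainable for all condition numbers unless P = NP.

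## 1 INTRODUCTION

A federated server has to decide how much each client should count. Some clients are harmful, and others are useful only in combination. The paper *Local Coefficient Optimization in Federated Learning* (Anonymous) poses this decision as

$$
\min_{x\in\mathcal X}\ F(x):=f_0(w^*(x)),\qquad w^*(x)=\arg\min_{w\in\mathbb R^d} f_x(w),\qquad f_x=\sum_{i=1}^N x^{(i)}f_i . \tag{1}
$$

Here $\mathcal X$ is the probability simplex, $f_i$ is the loss of client $i$, and $f_0$ is the validation loss. That paper gives a primal-dual method that converges to a stationary point of $F$. Its motivation, however, is to find the optimal weights, and stationarity does not deliver them. With two quadratic clients, a strict local minimum can put all weight on the wrong one (Section 5).

We study the global problem. Subtract a constant so that $\min_w f_0(w)=0$, and let $F^*=\min_{\mathcal X}F$. The client Hessians lie between $\mu I$ and $LI$ and are $L_2$-Lipschitz. The validation loss is $\mu_0$-strongly convex and $L_0$-smooth. Put

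$$
\kappa=\frac L\mu,\qquad \kappa_0=\frac{L_0}{\mu_0},\qquad \tau=\frac{(\kappa-1)^2}{4\kappa},\qquad K=\kappa_0\tau,
$$

$$
F_c=\frac{\mu^2\mu_0^2}{2L_0L_2^2},\qquad \Psi(a)=a+\frac{(a-F_c)_+^2}{4F_c}. \tag{2}
$$

By an *approximation scheme* we mean an algorithm that returns $\hat x$ with $F(\hat x)\le(1+\epsilon)F^*+\delta$. For fixed $\epsilon,\kappa,\kappa_0$, its running time must be polynomial in the input size and $\log(1/\delta)$.

Our contributions are the following.

- **A global algorithm.** We find weights with loss at most $(1+\epsilon)\Psi(F^*)$, up to $\delta$, in polynomial time. This is an approximation scheme whenever $F^*\le F_c$. The size of the client gradients enters only through a logarithm in the running time.
- **A sharp threshold.** For every $\kappa>1$, $\kappa_0\ge1$ and $\alpha>1$, there is no scheme for instances with $F^*\le\alpha F_c$ unless P = NP. An exponential query lower bound holds unconditionally.
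- **The optimal guarantee above the threshold.** Any fixed improvement on $\Psi$ is NP-hard once $\kappa_0$ is a large enough constant.
- **The optimal exponent.** For quadratic clients the scheme always applies, and its running time depends on $N$ as $N^{O(1+K/\epsilon)}$. Under Gap-ETH the order $K/\epsilon$ is optimal, jointly in $\kappa$, $\kappa_0$ and $\epsilon$.

To our knowledge, no approximation scheme with relative error was previously available for (1), even with quadratic losses.

## 2 RELATED WORK

### 2.1 Client Weighting and Data Mixing

Problem (1) also describes data mixing and optimization over a Pareto set. Roy et al. (2023) prove convergence to stationarity. Fan et al. (2024) and Tupitsa et al. (2024) adapt the weights during training. Faw et al. (2019) search the simplex with a tree. Thudi et al. (2025) show that, for certain losses, the problem becomes convex as the model class grows. Das et al. (2026) bound $F(\hat x)-F^*$ under the assumption that $F$ is convex. We assume nothing about the landscape of $F$.

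### 2.2 Bi-level and Global Optimization

Most complexity results for non-convex bi-level problems concern stationary points, from Ghadimi & Wang (2018) to Pan & Yang (2026). Xiao & Chen (2024) obtain global convergence when a penalized objective satisfies Polyak–Łojasiewicz conditions.

Enumerating sparse points of the simplex gives additive approximations for many problems (de Klerk et al., 2006; Barman, 2015). For (1), the resulting error is governed by the client gradients at the optimum. These can be large even when $F^*=0$, so enumeration gives no relative guarantee.

We use several known ideas. Our relaxation is a Sherali–Adams (1990) lift with perspective functions, as in Stubbs & Mehrotra (1999). Rounding by conditioning comes from Barak et al. (2011) and Raghavendra & Tan (2012). Bounding the multiplier to keep a Lagrangian convex comes from Anonymous and is related to the convexity principle of Polyak (2001). Our reductions pass through norm maximization over a polytope, whose inapproximability is classical (Bellare & Rogaway, 1995; Brieden, 2002). The query bound uses the hidden-perturbation method of Nemirovski & Yudin (1983).

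## 3 ALGORITHM DESIGN

Write the lower-level problem as the constraint $\nabla f_x(w)=0$. Client $i$ contributes the Lagrangian

$$
\mathcal L_i(w,\lambda)=f_0(w)+\lambda^\top\nabla f_i(w).
$$

The second term has gradient $\nabla^2f_i(w)\lambda$, which is $L_2\|\lambda\|$-Lipschitz in $w$. This proves the following.

**Proposition 1.** *Let $D_\lambda=\mu_0/L_2$. If $\|\lambda\|\le D_\lambda$, then $\mathcal L_i(\cdot,\lambda)$ is convex, with strong convexity modulus $\mu_0-L_2\|\lambda\|$.*

The remaining non-convexity comes from multiplying $x$ by functions of $w$. To remove it, we replace $x$ by the law of a random list of $k$ clients and let the model depend on the list.

Let $B$ be the ball about the origin of radius $R=1+\max_{i\ge1}\|\nabla f_i(0)\|/\mu$. By strong convexity it contains every $w^*(x)$. For a list $J$, write $Ji$ for $J$ followed by $i$.

**Definition 1.** A *level-$k$ plan* consists of a probability distribution $(p_I)_{I\in[N]^k}$ and models $w_I\in B$. Both must be invariant under permuting the entries of $I$. Its cost is

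$$
C_k=\sum_{I}p_If_0(w_I)+D_\lambda\sum_{J\in[N]^{k-1}}\Big\|\sum_{i=1}^Np_{Ji}\nabla f_i(w_{Ji})\Big\|. \tag{3}
$$

In the variables $y_I=p_Iw_I$, the cost is

$$
C_k(p,y)=\max_{\|\lambda_J\|\le D_\lambda}\ \sum_{J,i}p_{Ji}\,\mathcal L_i\!\left(\frac{y_{Ji}}{p_{Ji}},\lambda_J\right), \tag{4}
$$

where terms with $p_{Ji}=0$ are zero.

**Proposition 2.** *Minimizing $C_k(p,y)$ over level-$k$ plans is a convex program with value at most $F^*$. A subgradient requires at most $N^{k-1}$ gradients and $N^{k-1}$ Hessian-vector products from each client.*

To turn a plan into weights, draw $(i_1,\dots,i_k)\sim p$. For each prefix $J\in[N]^t$ of positive probability, with $0\le t<k$, define the *candidate*

$$
x_J^{(i)}=\Pr\big(i_{t+1}=i\mid (i_1,\dots,i_t)=J\big). \tag{5}
$$

**Algorithm 1** Lifted primal-dual method on the server

```
Input: level k ≥ 1, accuracy δ > 0.
1. Minimize (3) over (p, y) to accuracy δ by the ellipsoid method.
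   To evaluate a subgradient:
     send w_{Ji} to client i and receive ∇f_i(w_{Ji});
     compute the maximizing multipliers λ_J in (4);
     send λ_J to client i and receive ∇²f_i(w_{Ji}) λ_J.
2. Form all candidates x_J in (5).
3. Estimate each F(x_J) to accuracy δ/2, training by gradient descent.
Output: the candidate with the smallest estimate.
```

**Remark 1.** Anonymous obtains convexity by adding $\Gamma f_x(w)$ to the Lagrangian. We omit this term because it would bring the client gradients into the rounding error. Without it, the vectors $\nabla_w\mathcal L_i$ differ between clients only through their Hessians.

## 4 THEORETICAL ANALYSIS

We take $N\ge2$ and make the following assumptions.

- **(A1)** $f_0$ is $\mu_0$-strongly convex, has an $L_0$-Lipschitz gradient, and satisfies $\min f_0=0$.
- **(A2)** $f_1,\dots,f_N$ are twice differentiable with $\mu I\preceq\nabla^2f_i\preceq LI$.
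- **(A3)** Their Hessians are $L_2$-Lipschitz in operator norm, where $L_2>0$.

**Remark 2.** Anonymous assumes (A2) and (A3), and assumes strong convexity of the validation loss in its Appendix A. We do not need that paper's bound on the gradients. Unlike that paper, we use exact replies from all clients.

Let $S=\max_{w\in B}\big(f_0(w)+D_\lambda\max_{i\ge1}\|\nabla f_i(w)\|\big)$.

**Theorem 1 (Global guarantee).** *Suppose (A1)–(A3) hold. Algorithm 1 uses $\kappa\,(N^kd)^{O(1)}\log(2+\kappa_0S/\delta)$ oracle calls and arithmetic operations. Let $0<\epsilon\le1$ and $\bar F=F^*+\delta$.*

*(a) If $k\ge256K/\epsilon^2$, then $F(\hat x)\le(1+\epsilon)\Psi(\bar F)+\delta$.*

*(b) If $\bar F\le(1-\gamma)^2F_c$ for some $\gamma\in(0,1)$, and $k\ge12K/(\gamma\epsilon)$, then $F(\hat x)\le(1+\epsilon)\bar F+\delta$.*

Quadratic clients satisfy (A3) for every $L_2>0$. We may therefore choose $L_2$ so that $F_c\ge4(\max_Bf_0+\delta)$ and apply (b) with $\gamma=1/2$.

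**Corollary 1.** *If the client losses are quadratic and $k\ge24K/\epsilon$, then $F(\hat x)\le(1+\epsilon)F^*+3\delta$, with no condition on $F^*$.*

For the lower bounds, let $\mathrm{Gap}(a,b)$ be the problem of distinguishing $F^*\le aF_c$ from $F^*\ge bF_c$. Theorem 1 solves it in polynomial time if $a\le1$ and $b>a$, or if $a>1$ and $b>(1+a)^2/4$. Below, $\kappa$ and $\kappa_0$ are fixed rationals. The hard losses are explicit functions that can be evaluated in polynomial time.

**Theorem 2 (Optimality of $F_c$ and $\Psi$).** *Fix $\kappa>1$.*

*(a) For every $\kappa_0\ge1$ and $\alpha>1$, there are $a<b<\alpha$ such that $\mathrm{Gap}(a,b)$ is NP-hard.*

*(b) If $1<a<b<(1+a)^2/4$, then $\mathrm{Gap}(a,b)$ is NP-hard for every sufficiently large $\kappa_0$.*

The same threshold governs communication. Let one query return the values, gradients and Hessians of all losses at one point.

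**Theorem 3 (Queries above the threshold).** *For every $\kappa>1$, $\kappa_0\ge1$ and $\alpha>1$, there is $\epsilon>0$ with the following property. Suppose a randomized algorithm achieves $F(\hat x)\le(1+\epsilon)F^*$ with probability at least $1/2$ on every instance with $N=2n$, $d=n+1$ and $F^*\le\alpha F_c$. Then it makes at least $\frac12e^{n/18}-1$ queries in the worst case.*

Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) asserts that there are $c_1,\gamma_0>0$ for which the following task cannot be done in time $O(2^{c_1m})$. Given a 3-CNF formula with $m$ clauses, decide whether it is satisfiable or every assignment violates at least $\gamma_0m$ clauses.

**Theorem 4 (Optimality of the exponent).** *Assume Gap-ETH. There is a universal $c>0$ such that the following holds for all $\kappa>1$, $\kappa_0\ge1$ and $0<\epsilon\le c\min\{1,K\}$. No algorithm with running time $O((N+d)^{cK/\epsilon})$ achieves $F(\hat x)\le(1+\epsilon)F^*$ on all instances with quadratic $f_0,\dots,f_N$.*

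In all three constructions the gap in $F$ is a positive constant independent of $N$. Allowing the additive error $\delta$ therefore does not help.

### 4.1 Proof Sketch of Theorem 1

Let $W=w_I$ be the random model of a plan. A plan can cost less than the weights it represents by correlating $W$ with the next client $i$. Let $V$ be the variance of $W$, and let $D$ be the part of that variance explained by $i$. Expanding the Lagrangian at a saddle point shows that correlation gains $O(\sqrt D)$, while strong convexity charges $\Omega(V)$ (Lemma 2).

Revealing $i$ lowers the expected variance by exactly $D$. Over $k$ revelations, the charges absorb all but $O(1/k)$ of the gain (Lemma 3).

Bounded multipliers enforce the lower-level constraint only through a penalty. The penalty is exact for losses up to $F_c$. Beyond $F_c$ it underestimates the loss, and correcting for this gives $\Psi$ (Lemma 1). The full proof is in Appendix A.

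### 4.2 Proof Sketch of Theorems 2–4

Normalize $\mu=\mu_0=L_2=1$. The cubic $(t^3-3t\|z\|^2)/6$ has a 1-Lipschitz Hessian. Adding it to the client losses bends the set of trainable models into approximately the paraboloid $t=\|z\|^2/2$.

Suppose $f_0$ has slope $-g$ in the direction $t$. Moving along the paraboloid changes $f_0$ by about $(1-g)\|z\|^2/2$. The sign changes at $g=1$, where the loss is $F_c$. For $g>1$ the server must maximize a Euclidean norm over a polytope, which is hard to approximate.

With quadratic clients, differences between the Hessians create a weaker reward for large norm. Its relative size is of order $K/n$ when $n$ clients are needed, and this yields Theorem 4. The full proofs are in Appendix B.

## 5 TOY EXAMPLE

Tractability below $F_c$ does not come from a benign landscape. Let $u=(1,0)^\top$ and

$$
f_0=\tfrac12\|w-u\|^2,\qquad f_1=\tfrac12w^\top H_1w,\qquad f_2=\tfrac12(w-u)^\top H_2(w-u),
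$$

$$
H_1=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad H_2=\begin{pmatrix}1&2\\2&5\end{pmatrix}.
$$

At $x=(1,0)$, the derivative of $F$ toward client 2 is $-u^\top H_1^{-1}H_2u=3$. This point is therefore a strict local minimum with $F=1/2$, although $F(0,1)=0$.

A level-one plan of cost zero must use only the model $u$ and must satisfy $p_1H_1u=0$. Its unique candidate is the global optimum $(0,1)$.

## 6 CONCLUSION

For fixed condition numbers, client weights can be optimized to any fixed relative accuracy in polynomial time as long as the best weighting has excess loss at most $F_c$. No larger threshold has this property unless P = NP.

The results concern worst-case complexity, and the program has too many variables to be practical for large $k$. The threshold is sharp for all $\kappa>1$ and $\kappa_0\ge1$, but $\Psi$ is shown to be optimal only as $\kappa_0$ grows. The best guarantee above $F_c$ for each fixed pair of condition numbers remains open. So does the necessity of the exponent $\epsilon^{-2}$ in Theorem 1(a).

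## REFERENCES

Anonymous. Local coefficient optimization in federated learning. Manuscript under double-blind review.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 1938.

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 1995.

A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 2002.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

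R. Das, N. Patel, M. Razaviyayn, and V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.

E. de Klerk, M. Laurent, and P. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoretical Computer Science*, 2006.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

S. Fan, D. Grangier, and P. Ablin. Dynamic gradient alignment for online data mixing. arXiv:2410.02498, 2024.

M. Faw, R. Sen, K. Shanmugam, C. Caramanis, and S. Shakkottai. Mix and match: An optimistic tree-search approach for learning models from mixture distributions. arXiv:1907.10154, 2019.

U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

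A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

B. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Analysis*, 2001.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 1998.

A. Roy, G. So, and Y.-A. Ma. Optimization on Pareto sets: On a theory of multi-objective optimization. arXiv:2308.02145, 2023.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Mathematics*, 1990.

R. Stubbs and S. Mehrotra. A branch-and-cut method for 0-1 mixed convex programming. *Mathematical Programming*, 1999.

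A. Thudi, E. Rovers, Y. Ruan, T. Thrush, and C. Maddison. MixMin: Finding data mixtures via convex minimization. arXiv:2502.10510, 2025.

N. Tupitsa, S. Horváth, M. Takáč, and E. Gorbunov. Federated learning can find friends that are advantageous. arXiv:2402.05050, 2024.

Q. Xiao and T. Chen. Unlocking global optimality in bilevel optimization: A pilot study. arXiv:2408.16087, 2024.

## A PROOF OF THE GLOBAL GUARANTEE

**Proof of Proposition 2.** The feasible set is defined by linear symmetry constraints, the simplex constraint on $p$, and $\|y_I\|\le Rp_I$. It is convex. By Proposition 1, each summand in (4) is the perspective of a convex function, so $C_k$ is convex. The plan $p=x^{\otimes k}$, $w_I=w^*(x)$ has cost $F(x)$.

Fix maximizing multipliers in (4), and put $g=\nabla f_0(w_{Ji})+\nabla^2f_i(w_{Ji})\lambda_J$. The corresponding summand has subgradient

$$
\big(\mathcal L_i(w_{Ji},\lambda_J)-g^\top w_{Ji},\ g\big)
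$$

in $(p_{Ji},y_{Ji})$. When $p_{Ji}=0$, this holds for any choice of $w_{Ji}\in B$. Summing gives a subgradient of $C_k$. ∎

For Lemmas 1–3, fix $0<s<\sqrt{F_c}$ and define

$$
\ell=\frac{s\sqrt{2L_0}}{\mu}<D_\lambda,\qquad m=\mu_0-L_2\ell=\mu_0\Big(1-\frac{s}{\sqrt{F_c}}\Big)>0,
$$

$$
P(x)=\min_{w\in\mathbb R^d}\big\{f_0(w)+\ell\|\nabla f_x(w)\|\big\}.
$$

The parameter $s$ is used only in the analysis.

**Lemma 1 (Penalty bound).** *For every $x\in\mathcal X$, $P(x)\ge2s\sqrt{F(x)}-s^2$.*

*Proof.* By (A1), $\|\nabla f_0\|^2\le2L_0f_0$. Smoothness then gives

$$
f_0(w')\le\Big(\sqrt{f_0(w)}+\sqrt{L_0/2}\,\|w'-w\|\Big)^2 .
$$

Take $w'=w^*(x)$ and use $\|\nabla f_x(w)\|\ge\mu\|w-w^*(x)\|$. Since $\ell\mu\sqrt{2/L_0}=2s$,

$$
f_0(w)+\ell\|\nabla f_x(w)\|\ge f_0(w)+2s\big(\sqrt{F(x)}-\sqrt{f_0(w)}\big)\ge2s\sqrt{F(x)}-s^2 .
$$

∎

**Lemma 2 (One step).** *Let $(i,W)$ be a finitely supported random pair in $[N]\times\mathbb R^d$ with $i\sim x$. Put*

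$$
v=\mathbb Ef_0(W)+D_\lambda\|\mathbb E\nabla f_i(W)\|,\qquad V=\mathbb E\|W-\mathbb EW\|^2,\qquad D=\mathbb E\big\|\mathbb E[W\mid i]-\mathbb EW\big\|^2 .
$$

*For every $c$ with $0\le c\le P(x)$,*

$$
v\ \ge\ c-\sqrt{2\tau L_0cD}+\frac m2V .
$$

*Proof.* Consider $f_0(w)+\lambda^\top\nabla f_x(w)$ on $\mathbb R^d\times\{\|\lambda\|\le\ell\}$. It is $m$-strongly convex in $w$ and affine in $\lambda$, and $\lambda$ ranges over a compact convex set. By the minimax theorem it has a saddle point $(u,\lambda)$. With $H_i=\nabla^2f_i(u)$ and $H=\mathbb EH_i$, the saddle conditions give

$$
\mathbb E\mathcal L_i(u,\lambda)=P(x)\ge f_0(u),\qquad \nabla f_0(u)+H\lambda=0 .
$$

Thus $\nabla_w\mathcal L_i(u,\lambda)=(H_i-H)\lambda$. This vector depends only on $i$ and has mean zero. Let $\sigma^2$ be its second moment. Proposition 1 and Cauchy–Schwarz give

$$
\begin{aligned}
v\ge\mathbb E\mathcal L_i(W,\lambda)
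&\ge P(x)+\mathbb E\langle(H_i-H)\lambda,W-u\rangle+\frac m2\mathbb E\|W-u\|^2\\
&\ge P(x)-\sigma\sqrt D+\frac m2V .
\end{aligned}
$$

By (A2), $H_i^2\preceq(L+\mu)H_i-L\mu I$. Therefore

$$
\sigma^2\le(L+\mu)\|\lambda\|\|H\lambda\|-L\mu\|\lambda\|^2-\|H\lambda\|^2
\le\Big(\frac{(L+\mu)^2}{4L\mu}-1\Big)\|H\lambda\|^2 .
$$

The last expression equals $\tau\|\nabla f_0(u)\|^2$, which is at most $2\tau L_0P(x)$. With $b=\sqrt{2\tau L_0D}$, we obtain

$$
v-\frac m2V\ge\sqrt{P(x)}\big(\sqrt{P(x)}-b\big).
$$

If $\sqrt c\ge b$, the right side is at least $\sqrt c(\sqrt c-b)$, as required. If $\sqrt c<b$, then $\sqrt c(\sqrt c-b)\le0$, and the claim follows from $v\ge\mathbb Ef_0(W)\ge\mu_0V/2$. ∎

**Lemma 3 (Rounding).** *Take a level-$k$ plan of cost at most $\bar F$, and let $\hat F=\min_JF(x_J)$. If*

$$
\beta:=\frac{4K}{(k+1)(1-s/\sqrt{F_c})}<1,
$$

*then $2s\sqrt{\hat F}-s^2\le\bar F/(1-\beta)$.*

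*Proof.* Put $c=2s\sqrt{\hat F}-s^2$. We may assume $c\ge0$. By Lemma 1, $P(x_J)\ge c$ for every candidate.

Draw $I=(i_1,\dots,i_k)\sim p$, and let $W=w_I$ and $J_t=(i_1,\dots,i_t)$. Then

$$
C_k=\mathbb Ef_0(W)+D_\lambda\,\mathbb E\big\|\mathbb E[\nabla f_{i_k}(W)\mid J_{k-1}]\big\| .
$$

For $t<k$, swapping positions $t+1$ and $k$ preserves $p$, $W$ and $J_t$. Hence $(i_{t+1},W)$ and $(i_k,W)$ have the same law given $J_t$. Jensen's inequality gives

$$
\mathbb Ef_0(W)+D_\lambda\,\mathbb E\big\|\mathbb E[\nabla f_{i_{t+1}}(W)\mid J_t]\big\|\le\bar F . \tag{6}
$$

Let $W_t=\mathbb E[W\mid J_t]$, $V_t=\mathbb E\|W-W_t\|^2$ and $D_t=\mathbb E\|W_{t+1}-W_t\|^2$. Martingale increments are orthogonal and $W_k=W$, so $V_t=\sum_{r=t}^{k-1}D_r$.

Apply Lemma 2 conditionally on $J_t$ and average. By (6), concavity of the square root, and the AM–GM inequality,

$$
\bar F\ \ge\ c-\sqrt{2\tau L_0cD_t}+\frac m2V_t\ \ge\ c-\frac{2\tau L_0c}{m(t+2)}+\frac m2\Big(V_t-\frac{t+2}2D_t\Big).
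$$

Multiply by $t+1$ and sum over $0\le t<k$. The last terms cancel, because

$$
\sum_{t<k}(t+1)V_t=\sum_{t<k}\frac{(t+1)(t+2)}2D_t .
$$

Dividing by $k(k+1)/2$ gives

$$
\bar F\ge c\Big(1-\frac{4\tau L_0}{m(k+1)}\Big)=c(1-\beta).
$$

∎

**Proof of Theorem 1.** By Proposition 2, Step 1 returns a plan of cost at most $\bar F$. Step 3 ensures $F(\hat x)\le\hat F+\delta$.

For (a), let $\eta=\epsilon/8$, $s_0=\min\{\sqrt{\bar F},\sqrt{F_c}\}$ and $s=(1-\eta)s_0$. Then $\beta\le\eta$, and Lemma 3 gives

$$
\hat F\le(1-\eta)^{-4}\Big(\frac{\bar F+s_0^2}{2s_0}\Big)^2=(1-\eta)^{-4}\Psi(\bar F)\le(1+\epsilon)\Psi(\bar F).
$$

For (b), take $s=\sqrt{\bar F}$. Then $\beta\le\epsilon/3$, and

$$
\hat F\le\Big(1+\frac{\beta}{2(1-\beta)}\Big)^2\bar F\le(1+\epsilon/4)^2\bar F\le(1+\epsilon)\bar F .
$$

It remains to count operations. There are $M\le N^k$ permutation classes of lists. Use as coordinates the sums of $p_I$ and of $y_I/R$ over each class. The feasible set has dimension $n\le(d+1)M$. Within its affine hull, it contains a ball of radius $1/(2M)$ and lies in a ball of radius 2. On this set, $0\le C_k\le S$.

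The ellipsoid method therefore reaches accuracy $\delta$ with $O(n^2\log(2M+MS/\delta))$ separation and subgradient calls (Bubeck, 2015, Section 2.2). Each call costs $(N^kd)^{O(1)}$. Finally, there are at most $N^k$ candidates, and each is evaluated with $O(\kappa\log(2+\kappa_0S/\delta))$ gradient steps. ∎

## B PROOF OF THE LOWER BOUNDS

Throughout this appendix, $\mu=\mu_0=1$, $L=\kappa$ and $L_0=\kappa_0$.

### B.1 Norm Maximization

An instance of $\mathrm{Norm}(\nu)$ is a positive integer $n$ and an integer matrix $A$ with $N$ columns. The task is to distinguish two cases.

- **Yes:** some $x\in\mathcal X$ has $Ax=0$ and $\|x\|^2=1/n$.
- **No:** every $x\in\mathcal X$ with $\|Ax\|\le1$ has $\|x\|^2\le\nu/n$.

**Lemma 4.** *(a) $\mathrm{Norm}(\nu)$ is NP-hard for every $\nu\in(0,1)$.*

*(b) Under Gap-ETH, there are $\gamma,c_0,n_0>0$ such that, for every fixed $n\ge n_0$, $\mathrm{Norm}(1-\gamma)$ cannot be solved in time $O(Z^{c_0n})$. Here $Z$ is the number of rows plus columns, and the entries of $A$ are bounded in terms of $n$.*

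*Proof.* In both reductions, the columns are pairs $(j,l)$, where $j\in[n]$ is a block and $l$ is a label for it. Put $p_{jl}=nx^{(j,l)}$ and $M_j=\max_lp_{jl}$. We impose $\sum_lp_{jl}=1$ for each $j$, together with the consistency equations given below.

Homogenize the equations using $\sum_i x^{(i)}=1$. Multiply them by a large integer, so that $\|Ax\|\le1$ forces each to hold within a chosen tolerance $\xi$. In that case,

$$
n\|x\|^2\le(1+\xi)\frac1n\sum_jM_j,\qquad M_j\le1+\xi . \tag{7}
$$

A consistent choice of one label per block gives a Yes instance.

(a) A Label Cover instance is a bipartite graph whose left vertices all have the same degree. Each edge carries a map from left labels to right labels, and it is satisfied if the map sends the left label to the right label. For each $\eta>0$ and a suitable constant alphabet, it is NP-hard to distinguish satisfiable instances from those in which at most an $\eta$ fraction of edges can be satisfied (Arora et al., 1998; Raz, 1998; Feige, 1998).

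Let the blocks be the left vertices. For any two edges with a common right endpoint, require the images of their vectors $p_j$ under the two edge maps to agree. Take $\xi=\nu/8$.

Suppose $\|Ax\|\le1$ and $n\|x\|^2>\nu$. By (7), more than a $\nu/8$ fraction of the blocks have $M_j\ge\nu/4$. Give every block its heaviest label. At each right vertex, fix one incident edge and list the labels whose image mass is at least $\nu/8$. This list has at most $16/\nu$ entries. It contains the image of the chosen label of every neighbor with $M_j\ge\nu/4$. Choosing uniformly from each nonempty list satisfies more than a $\nu^2/128$ fraction of the edges in expectation. Taking $\eta=\nu^2/128$ proves (a).

(b) Split the $m$ clauses into $n$ blocks of at most $2m/n$ clauses each. The labels of a block are the assignments to its variables that satisfy it. If a block has none, reject. For each variable shared by two blocks, require the masses of the labels that set it true to agree. For large $m$, this gives $Z\le2^{7m/n}$.

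Take $\xi=\gamma_0/36$, and suppose $\|Ax\|\le1$. Two labels of mass at least $2/3$ cannot disagree on a variable, since they would violate an equation by at least $1/3-\xi>\xi$. Thus one assignment satisfies all blocks with $M_j\ge2/3$.

If every assignment violates $\gamma_0m$ clauses, then at least a $\gamma_0/2$ fraction of the blocks have $M_j<2/3$. By (7),

$$
n\|x\|^2\le(1+\xi)(1+\xi-\gamma_0/6)\le1-\gamma_0/12 .
$$

The reduction takes time $2^{O(m/n)}$. Set $\gamma=\gamma_0/12$ and $c_0=c_1/7$, and take $n_0$ large. ∎

We impose the equations on (1) by a *penalty block*. Add coordinates $z'$ to the model. Add $\frac12\|z'-MA_i\|^2$ to $f_i$, where $A_i$ is column $i$ of $A$, and add $\frac12\|z'\|^2$ to $f_0$. This preserves (A1)–(A3) and adds $\frac{M^2}2\|Ax\|^2$ to $F(x)$.

### B.2 A Curved Family of Models

In Sections B.2–B.4, $L_2=1$, so $F_c=1/(2\kappa_0)$. Write $w=(t,z)$ with $t\in\mathbb R$, and let

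$$
T(w)=\tfrac16(t^3-3t\|z\|^2).
$$

Fix a $C^3$ piecewise polynomial $\omega:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$.

**Lemma 5.** *Let $0<\eta<\min\{1,(\kappa-1)/2\}$. There are $r>0$, independent of the dimension, and a $C^3$ function $h$, invariant under orthogonal maps of $z$, such that*

$$
(1+\eta^3)I\preceq\nabla^2h\preceq(\kappa-\eta^3)I,\qquad\|\nabla^3h\|\le1-\eta^2,
$$

*and $h(w)=\frac{1+\eta}2\|w\|^2+(1-\eta)T(w)$ for $\|w\|\le r$.*

*Proof.* The norm of a symmetric multilinear form on Euclidean space equals its largest absolute value at $(u,\dots,u)$ over unit vectors $u$ (Banach, 1938). It therefore suffices to bound derivatives along lines.

Since $6T(w)$ is the real part of $(t+\mathrm i\|z\|)^3$, we have $|6T(u)|\le1$ for unit $u$. Hence $\|\nabla^3T\|\le1$ and $\|\nabla^jT(w)\|\le\|w\|^{3-j}$ for $0\le j\le3$.

For $E\ge1$, put $r=\eta e^{-E}$ and $\chi(w)=\omega(E^{-1}\log(\|w\|/r))$, with $\chi(0)=1$. For $j=1,2,3$, the chain rule gives $\|\nabla^j\chi(w)\|\le C/(E\|w\|^j)$ with a universal constant $C$. By the product rule, $\|\nabla^3(\chi T)\|\le1+7C/E$. Choose $E$ so that this is at most $1+\eta$, and set

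$$
h=\tfrac{1+\eta}2\|w\|^2+(1-\eta)\chi T .
$$

The second summand has third derivative of norm at most $1-\eta^2$. Its Hessian vanishes at the origin and outside the ball of radius $\eta$. That Hessian therefore has norm at most $\eta-\eta^3$. ∎

For $g>1$, take

$$
f_0(t,z)=\frac{\kappa_0}2\Big(t-\frac g{\kappa_0}\Big)^2+\frac12\|z\|^2 .
$$

For $\rho\ge0$ and a unit vector $v$, define $\Phi(\rho)=f_0\big((\nabla h)^{-1}(0,\rho v)\big)$. By symmetry, the $z$-component of this point is parallel to $v$. Thus $\Phi$ depends on neither $v$ nor the dimension. It is continuous, tends to infinity, and satisfies $\Phi(0)=g^2F_c$.

Let $\theta=(1+\eta)/(1-\eta)$. In the ball $\|w\|\le r$, the equation $\partial_th=0$ reads $\|z\|^2=t^2+2\theta t$. Take $t=\sigma/\kappa_0$ with $\sigma>0$. Provided that $2t^2+2\theta t\le r^2$, there is therefore some $\rho>0$ with

$$
\Phi(\rho)=\Big((g-\sigma)^2+2\theta\sigma+\frac{\sigma^2}{\kappa_0}\Big)F_c . \tag{8}
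$$

### B.3 Proof of Theorem 2

We first choose parameters such that

$$
\Phi(\rho)<aF_c<bF_c<\Phi(0). \tag{9}
$$

For (a), choose $g>1$ with $g^2<\alpha$, and then $\eta$ with $\theta<g$. For small $\sigma$, formula (8) applies and gives $\Phi(\rho)<g^2F_c$. Choose $a$ and $b$ so that (9) holds.

For (b), choose $g$ with $\sqrt b<g<(1+a)/2$, and set $\sigma=g-1$. The bracket in (8) becomes

$$
2g-1+2(\theta-1)\sigma+\sigma^2/\kappa_0 .
$$

Since $2g-1<a$, this is less than $a$ if we first take $\eta$ small and then $\kappa_0$ large. A large $\kappa_0$ also ensures $2t^2+2\theta t\le r^2$.

By continuity, there is $\nu\in(0,1)$ with $\Phi>bF_c$ on $[0,2\rho\sqrt\nu]$. Given an instance of $\mathrm{Norm}(\nu)$, let $z\in\mathbb R^N$ and

$$
f_i(t,z)=h(t,z)-\rho\sqrt n\,z_i .
$$

Add a penalty block with $M^2/2\ge\Phi(0)$. Then

$$
F(x)=\Phi\big(\rho\sqrt n\,\|x\|\big)+\tfrac{M^2}2\|Ax\|^2 .
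$$

In the Yes case, $F^*\le\Phi(\rho)<aF_c$. In the No case, every $x$ has either $\|Ax\|>1$ or $\sqrt n\|x\|\le\sqrt\nu$, so $F(x)>bF_c$. The inequalities are strict, so $g$ and $\eta$ can be chosen rational and $\rho\sqrt n$ can be replaced by a close rational. Lemma 4(a) completes the proof. ∎

### B.4 Proof of Theorem 3

Use the parameters of Theorem 2(a). Then $\Phi$ attains its minimum at some $\rho_*>0$, and $\Phi(\rho_*)<\alpha F_c$. The *base instance* has $z\in\mathbb R^n$ and the $2n$ clients $h\pm\rho_*\sqrt n\,z_j$. On this instance, $F\ge\Phi(\rho_*)$ everywhere.

Draw $v$ uniformly from $\{\pm n^{-1/2}\}^n$. A suitable mixture of the clients equals $h-\rho_*v^\top z$. Its minimizer has the form $u=(t_*,s_*v)$, with $t_*$ and $s_*$ independent of $n$ and $v$. We have $s_*>0$, because $\nabla_zh(t_*,0)=0$ and $h$ is strongly convex.

For small $\zeta>0$, put $u'=(t_*,(s_*-\zeta)v)$ and

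$$
h_v(w)=h(w)+\omega\Big(\frac{8\|w-u\|^2}{s_*^2}-1\Big)\big\langle\nabla h(u)-\nabla h(u'),\,w-u\big\rangle .
$$

The added term has second and third derivatives of size $O(\zeta)$, uniformly in $n$. By the slack in Lemma 5, we can fix $\zeta<s_*/3$, independently of $n$, so that $h_v$ satisfies (A2) and (A3).

Replace $h$ by $h_v$ in all clients. Since $\nabla h_v(u')=\nabla h(u)$, the new instance has

$$
F^*\le f_0(u')<f_0(u)=\Phi(\rho_*).
$$

Choose $\epsilon>0$ with $(1+\epsilon)f_0(u')<\Phi(\rho_*)$.

The added term is supported where $\|w-u\|\le s_*/2$. On that set, $z\ne0$ and $v^\top z\ge\|z\|/3$. By Hoeffding's inequality, a fixed point lies in the set with probability at most $e^{-n/18}$.

Run a $Q$-query algorithm on the base instance. Its query points and the model $w^*(\hat x)$ are independent of $v$. With probability at least $1-(Q+1)e^{-n/18}$, they all avoid the support. On this event, the run on the new instance has the same replies, the same output and the same trained model. Hence $F(\hat x)\ge\Phi(\rho_*)>(1+\epsilon)F^*$. Success probability $1/2$ therefore requires $(Q+1)e^{-n/18}\ge1/2$. ∎

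### B.5 Proof of Theorem 4

Decreasing $\kappa$ slightly, we may assume that $\sqrt\kappa$ is rational. This changes $K$ by at most a factor of two. Put

$$
a=\frac{2\kappa}{\kappa+1},\qquad b=\kappa+1-a,\qquad q=a\sqrt\tau .
$$

Then $a+b=\kappa+1$, $ab-q^2=\kappa$ and $1\le b\le\kappa$. For $z\in\mathbb R^N$, define

$$
f_i(t,z)=\frac a2t^2+\frac b2\|z\|^2-q\,t\,z_i-b\,z_i,\qquad
f_0(t,z)=\frac{\kappa_0}2\Big(t-\frac1{\kappa_0\sqrt\tau}\Big)^2+\frac12\|z\|^2 .
$$

Each client Hessian has eigenvalues $1$, $\kappa$ and $b$, so (A1)–(A3) hold.

The model $w^*(x)$ solves $at=q\,x^\top z$ and $bz=(b+qt)x$. Let

$$
y=\|x\|^2,\qquad \zeta=\frac{q^2}{ab}<1,\qquad Y=\frac{y}{1-\zeta y}.
$$

The solution is $t=\sqrt\tau\,Y$ and $z=(1+\zeta Y)x$. Substituting gives

$$
F(x)=\phi(y):=\frac12\Big(\frac1K-Y+(K+\zeta)Y^2\Big).
$$

Suppose $n\ge8(K+1)$. On $[0,1/n]$ we have $Y\le2/n$ and $dY/dy\ge1$. It follows that $\phi'\le-1/4$ and $\phi\le1/(2K)$ there.

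Given an instance of $\mathrm{Norm}(1-\gamma)$, add a penalty block with $M^2/2\ge\phi(0)$. In the Yes case, $F^*\le\phi(1/n)$. In the No case,

$$
F^*\ge\phi(1/n)+\frac\gamma{4n}\ge\Big(1+\frac{\gamma K}{2n}\Big)\phi(1/n).
$$

Take $n=\lfloor\gamma K/(4\epsilon)\rfloor$, so that this ratio is at least $1+2\epsilon$. If $\epsilon\le c\min\{1,K\}$ with $c$ small, then $n$ exceeds $8(K+1)$ and any prescribed universal constant.

Evaluating $F$ at a $(1+\epsilon)$-approximate solution now decides $\mathrm{Norm}(1-\gamma)$. We have $N+d=O(Z)$, and the construction and evaluation take time $Z^{O(1)}$. Since $n\ge\gamma K/(8\epsilon)$, a running time of $O((N+d)^{cK/\epsilon})$ with a small enough universal $c$ contradicts Lemma 4(b). ∎
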